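\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,float,fullpage,algorithmic,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{Gap-free Differentially Private PCA with the\\ Sharp Non-private Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $(1\pm o(1))\,d(1-\alpha)^2/\alpha^2$ Gaussian samples are necessary and sufficient to find a direction with a $1-\alpha$ fraction of the largest variance, without any eigenvalue gap. The lower bound holds without privacy. The upper bound holds under pure $\eps$-differential privacy whenever $\eps/\alpha\to\infty$, and in polynomial time once $\eps\ge C\alpha\log(d/\alpha)$. For all $\eps\le1$, the private sample complexity is $\Theta(d/\alpha^2+d/(\eps\alpha))$, with no logarithmic factors.
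\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is often run on personal data, and one would like to know how much more data it needs when the output must be differentially private. For the first principal component of a Gaussian, recent work bounds this overhead by logarithmic factors when the privacy parameter is not too small. We show that in most of this range the overhead is a factor of $1+o(1)$. This requires finding the leading constant of the non-private problem, and then attaining that constant privately.

We use the setting of Ene and Nguyen \cite{EN26}. The input consists of points $y_1,\dots,y_n\in\R^d$. An algorithm is $\eps$-differentially private ($\eps$-DP) if, on every input, replacing one point changes the probability of each event by a factor of at most $e^\eps$. This implies $(\eps,\delta)$-DP for every $\delta$. Accuracy is measured on independent samples from $N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. As in \cite{EN26}, the algorithm receives a public number $\Lambda>0$, and accuracy is required only when
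\begin{equation}\label{eq:scale}
\lambda_1\le\Lambda\le2\lambda_1 .
\end{equation}
The algorithm \emph{succeeds} if it returns a unit vector $x$ with $x^\top\Sigma x\ge(1-\alpha)\lambda_1$.

Ene and Nguyen \cite{EN26}, and concurrently Gu, Kumar, Tian and Yang \cite{GKTY26}, gave efficient $(\eps,\delta)$-DP algorithms that succeed with $\widetilde O(d/\alpha^2+d/(\eps\alpha))$ samples. Our main theorem replaces the first term by
\[
n_0:=\frac{(1-\alpha)^2}{\alpha^2}\,d ,
\]
replaces the sum by a maximum, and has $\delta=0$. Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $0<\alpha\le1/3$, $0<\eps\le1$ and $0<\eta,\beta\le1/2$, with $\eta^{16}d\ge C_0\log(d/\beta)$. Let $L\ge C_0\log(1/\eta)$ and
\begin{equation}\label{eq:n}
n\ge\max\left\{(1+\eta)\,n_0,\ \frac{C_0Ld}{\eps\alpha}\right\}.
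\end{equation}
\begin{enumerate}
\item[(i)] Algorithm \ref{alg} with $\gamma=0$ is $\eps$-DP, and it succeeds with probability at least $1-\beta$ for every $\Sigma$ satisfying \eqref{eq:scale}.
\item[(ii)] If $L\ge C_0\log(d/(\alpha\beta))$, the same is true with $\gamma=\beta/(C_0d)$. The running time is then polynomial in $n$ and $1/\beta$ on every input.
\end{enumerate}
\end{thm}

The first entry of the maximum is sharp, and the second is sharp up to the factor $C_0L$.

\begin{thm}\label{thm:lower}
Let $0<\alpha\le1/3$, $0<\eps\le1$ and $0<\eta\le1/2$.
\begin{enumerate}
\item[(i)] If $n\le(1-\eta)n_0$, every algorithm, private or not, has success probability at most $Cde^{-c\eta^3d}$ on some $\Sigma$ satisfying \eqref{eq:scale}.
\item[(ii)] If $n\le d/(48\eps\alpha)$, every $\eps$-DP algorithm has success probability at most $2e^{-d/24}$ on some such $\Sigma$.
\end{enumerate}
\end{thm}

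Let $n_{\rm opt}$ be the least $n$ at which some $\eps$-DP algorithm succeeds with probability $2/3$ for all $\Sigma$ satisfying \eqref{eq:scale}.

\begin{cor}\label{cor:main}
For all $d\ge C$, $0<\alpha\le1/3$ and $0<\eps\le1$:
\begin{enumerate}
\item[(a)] A polynomial-time $\eps$-DP algorithm succeeds with probability $1-1/d$ whenever
\[
n\ge\max\left\{(1+d^{-1/17})\,n_0,\ \frac{Cd\log(d/\alpha)}{\eps\alpha}\right\}.
\]
\item[(b)] $n_{\rm opt}=\Theta(d/\alpha^2+d/(\eps\alpha))$.
\item[(c)] If $\eps\ge C\alpha$, then $(1-d^{-1/4})\,n_0\le n_{\rm opt}\le\left\lceil(1+d^{-1/17}+e^{-c\eps/\alpha})\,n_0\right\rceil$.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main} with $\beta=1/d$. For (a), take $\eta=d^{-1/17}$ and $L=2C_0\log(d/\alpha)$. For (b), take $\eta=1/2$ and $L=C_0$. For (c), take $L=\eps/(4C_0\alpha)$ and $\eta=\max\{d^{-1/17},e^{-L/C_0}\}$, so that the second entry of \eqref{eq:n} is $d/(4\alpha^2)\le n_0$. The lower bounds follow from Theorem \ref{thm:lower} with $\eta=d^{-1/4}$.
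\end{proof}

Part (c) shows that $d/(\eps\alpha)$ is not an additive cost. Adding it to $n_0$ would give a relative overhead of order $\alpha/\eps$, whereas the true overhead in high dimension is exponentially small in $\eps/\alpha$.

For comparison, the bound proved in \cite{EN26} is an unspecified constant times $d/\alpha^2$ plus a privacy term of order at least $d\log(2d)\log(n)/(\eps\alpha)$, with success probability $1/64$. Part (a) improves both terms, the success probability and the privacy guarantee. Dimensions $d<C$ are covered up to constant factors: pad the data with zero coordinates, then project and normalize the output.

Our results have several limits. We prove the upper bounds in (b) and (c) with an algorithm that need not run in polynomial time. We do not determine the constant in the term $d/(\eps\alpha)$, or whether the term $e^{-c\eps/\alpha}$ is needed. The exponent $1/17$ is not optimized. Running times assume real arithmetic and exact Gaussian and uniform random variables.

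\textbf{Related work.} The efficient gap-free problem was posed by Gavin Brown; see \cite{EN26,GKTY26}. The result of \cite{GKTY26} also covers sub-Gaussian data, and that paper asks whether the logarithmic factors can be removed. Inefficient gap-free algorithms that are optimal up to such factors were given by Liu, Kong and Oh \cite{LKO22} for $(\eps,\delta)$-DP, and by Asi, Ullman and Zakynthinou \cite{AUZ23} for $\eps$-DP. The guarantees in \cite{LKJO22,CXZ24,NEN26} depend on an eigenvalue gap. None of these works identifies a leading constant.

Two other papers give sharp results under privacy. Yun and Dudeja \cite{YD25} compute the limiting accuracy and privacy loss of the exponential mechanism for PCA. They consider deterministic data with an eigenvalue gap and $n\asymp d^{3/2}$, and their target is the empirical eigenspace. Chen, Sridharan and Steurer \cite{CSS26} show that the Kesten--Stigum threshold of the stochastic block model can be reached efficiently under pure privacy.

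Our algorithm is an exponential mechanism \cite{MT07}, a method applied to PCA in \cite{CSS13,KT13}. Its implementation combines three known ideas: the angular Gaussian envelope of Kent, Ganeiber and Mardia \cite{KGM18}, convex programs with one weight per datapoint to control sensitivity \cite{HKM22}, and the random stopping of Liu and Talwar \cite{LT19}. The function $\psi$ in Section \ref{sec:ideal} is the classical description of the spectral edge \cite{SC95}, and the population variance along empirical eigenvectors is studied in \cite{LP11}. We prove the estimates we need directly, because they must be uniform in $\Sigma$ and in $n/d$. The hard instance for Theorem \ref{thm:lower}(i) is a spike just below the threshold of \cite{BBP05,Paul07}, treated by the second moment method as in \cite{PWBM18}. Theorem \ref{thm:lower}(ii) is a standard group privacy argument; see \cite{LKO22} for a related bound. Our main contribution is the upper bound: no spectrum is harder than the critical spike, even after the noise needed for privacy is added.

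\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mu$ for the uniform distribution on the unit sphere of $\R^d$. The first lemma collects standard inequalities.

\begin{lem}\label{lem:std}
Let $g$ be a standard Gaussian vector and let $u>0$.
\begin{enumerate}
\item[(a)] \cite{BLM13} If $f$ is $\ell$-Lipschitz, then $\Var f(g)\le\ell^2$ and $\Prob[f(g)>\E f(g)+u]\le e^{-u^2/(2\ell^2)}$. If $\Prob[g\in A]\ge1/2$, then $\Prob[\operatorname{dist}(g,A)>u]\le e^{-u^2/2}$.
\item[(b)] \cite{LM00} If $Q\succeq0$, then $|g^\top Qg-\tr Q|\le2\|Q\|_F\sqrt u+2\|Q\|u$ with probability at least $1-2e^{-u}$.
\item[(c)] \cite{DS01} For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix all lie within $2\sqrt d$ of $\sqrt n$ with probability at least $1-2e^{-d/2}$.
\item[(d)] (Slepian; see \cite{LT91}) Let $X,X'$ be continuous centered Gaussian processes on a compact set, with equal variances and $\E X_iX_j\ge\E X'_iX'_j$ for all $i,j$. Then $\E\max_i(X_i-f(i))\le\E\max_i(X'_i-f(i))$ for every continuous $f$.
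\item[(e)] (Bernstein; see \cite{BLM13}) If $\E|X|^k\le k!\,vM^{k-2}$ for all integers $k\ge2$, then the mean of $n$ independent copies of $X$ is within $2\sqrt{vu/n}+Mu/n$ of $\E X$ with probability at least $1-2e^{-u}$.
\end{enumerate}
\end{lem}

For a symmetric $d\times d$ matrix $H$ and $\lambda>\lambda_{\max}(H)$, define
\begin{gather*}
Z(H)=\int e^{x^\top Hx/2}\,d\mu(x),\\
\phi(H,\lambda)=\frac12\left(\lambda-\log\det(\lambda I-H)+d\log\frac de\right),\qquad\Phi(H)=\min_\lambda\phi(H,\lambda).
\end{gather*}
The function $\phi$ is jointly convex. If $M\succ0$ and $\xi\sim N(0,M^{-1})$, then by polar coordinates $\xi/\|\xi\|$ has density $p_M(x)=(\det M)^{1/2}(x^\top Mx)^{-d/2}$ with respect to $\mu$. The next lemma is used both for sampling and for accuracy. Its first claim is the envelope of \cite{KGM18}.

\begin{lem}\label{lem:env}
If $M=\lambda I-H\succ0$, then $e^{x^\top Hx/2}\le e^{\phi(H,\lambda)}p_M(x)$ for every unit $x$. Moreover,
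\[
\Phi(H)-\log(Cd)\le\log Z(H)\le\Phi(H).
\]
\end{lem}

\begin{proof}
With $u=x^\top Mx=\lambda-x^\top Hx$, the first claim is the inequality $u^{d/2}e^{-u/2}\le(d/e)^{d/2}$. Integrating it gives the upper bound on $Z(H)$.

For the lower bound, note that $\|\xi\|$ has density
\[
f(r)=\frac{(\det M)^{1/2}\,r^{d-1}}{2^{d/2-1}\Gamma(d/2)}\int e^{-r^2x^\top Mx/2}\,d\mu(x).
\]
Stirling's bound $2^{d/2-1}\Gamma(d/2)\ge(d/e)^{d/2}/\sqrt d$ gives $Z(H)\ge e^{\Phi(H)}f(1)/\sqrt d$ for every $\lambda$. Also $f(r)/r^{d-1}$ is decreasing, so
\[
\Prob[1\le\|\xi\|\le1+1/d]\le ef(1)/d .
\]
We find a good $\lambda$ by averaging. Put $\lambda=\lambda_{\max}(H)+e^\tau$ and realize $\|\xi\|^2$ as $\sum_jg_j^2/(e^\tau+\Delta_j)$, where $0=\Delta_1\le\Delta_2\le\cdots$ are the distances of the eigenvalues of $H$ from the largest one. With probability at least $1/3$, both $|g_1|\ge1/2$ and $\|g\|^2\le4d$. On this event, $\|\xi\|$ falls from at least $2$ to at most $1$ as $e^\tau$ goes from $1/16$ to $4d$. Since $|\partial_\tau\log\|\xi\||\le1/2$, it lies in $[1,1+1/d]$ for an interval of $\tau$ of length at least $1/d$. Hence for some $\tau$ the displayed probability is at least $1/(3d\log(64d))$. For this $\tau$ we have $f(1)\ge1/(3e\log(64d))$, which proves the lemma.
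\end{proof}

\section{The clipped exponential mechanism}\label{sec:alg}

Let $K$ be a large absolute constant, fixed in Section \ref{sec:main}. The constant $C_0$ is chosen after $K$, and the constants $c,C$ in the analysis depend on neither. Set $a=Kd/(\alpha n)$. Let $\bar y_i=y_i/\sqrt\Lambda$ if $\|y_i\|^2\le9n\Lambda$, and $\bar y_i=0$ otherwise. We want to sample a unit vector with density proportional to $e^{U(x)}$, where
\[
U(x)=\frac a2\sum_{i=1}^n\min\{(\bar y_i^\top x)^2,L\}.
\]
We use rejection sampling, with an envelope whose total mass has low sensitivity. For $w\in[0,1]^n$, define
\[
H_w=a\sum_iw_i\bar y_i\bar y_i^\top,\qquad F(w,\lambda)=\phi(H_w,\lambda)+\frac{aL}2\sum_i(1-w_i),\qquad F^*=\min_{w,\lambda}F(w,\lambda).
\]

\begin{algorithm}[H]
\caption{Clipped exponential mechanism with random stopping}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} points $y_1,\dots,y_n$, parameters $\Lambda,\alpha,\eps$, clipping level $L$, stopping probability $\gamma\in[0,1)$
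\STATE Set $T=\lceil\gamma^{-1}\log(8/(\eps\gamma))\rceil$ if $\gamma>0$, and $T=\infty$ if $\gamma=0$
\STATE Deterministically find $(w,\lambda)$ with $\hF:=F(w,\lambda)\le F^*+\eps/8$, and set $M=\lambda I-H_w$
\STATE \textbf{repeat} $T$ times
\STATE \qquad With probability $\gamma$, \textbf{return} $\bot$
\STATE \qquad Draw $\xi\sim N(0,M^{-1})$ and set $x=\xi/\|\xi\|$
\STATE \qquad With probability $e^{U(x)-\hF}/p_M(x)$, \textbf{return} $x$
\STATE \textbf{return} $\bot$
\end{algorithmic}
\end{algorithm}

The output $\bot$ counts as a failure. Since $\min\{u,L\}\le w_iu+(1-w_i)L$, Lemma \ref{lem:env} gives $e^{U(x)}\le e^{\hF}p_M(x)$. So the acceptance probability in line 7 is at most one on every input.

Line 3 takes polynomial time. For fixed $w$, the best $\lambda$ solves $\tr(\lambda I-H_w)^{-1}=1$, so it lies in $[\|H_w\|+1,\|H_w\|+d]$. Under \eqref{eq:n} we have $a\le1$ and $d,L,1/\eps\le n$, and hence $\|H_w\|\le9n^2$. It therefore suffices to minimize $F$ over
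\[
\{(w,\lambda):\ w\in[0,1]^n,\ \|H_w\|+1\le\lambda\le9n^2+d+1\}.
\]
This convex body contains a unit cube and has polynomial diameter. On it, $F$ is convex with polynomially bounded gradient, so the ellipsoid method applies. For $\gamma>0$, the whole algorithm thus runs in time polynomial in $n$ and $1/\gamma$.

\textbf{Analysis outline.} Section \ref{sec:privacy} proves privacy. Section \ref{sec:clip} compares the target distribution with its unclipped version. Section \ref{sec:ideal} is the core of the proof: it shows that the unclipped version captures variance about $\lambda_1/(1+\sqrt{d/n})$ or more, for every $\Sigma$. This quantity equals $(1-\alpha)\lambda_1$ exactly at $n=n_0$. Section \ref{sec:main} deduces Theorem \ref{thm:main}, and Section \ref{sec:lower} proves Theorem \ref{thm:lower}.

\section{Privacy}\label{sec:privacy}

Let $q=e^{-\hF}\int e^U d\mu>0$ be the probability that a proposal is accepted. Conditioned on a round ending the algorithm, its outcome has law
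\begin{equation}\label{eq:law}
P=\frac{\gamma e^{\hF}\delta_\bot+(1-\gamma)e^{U}d\mu}{\gamma e^{\hF}+(1-\gamma)\int e^Ud\mu},
\end{equation}
where $\delta_\bot$ is the point mass at $\bot$. The output therefore has law $(1-\rho)P+\rho\delta_\bot$, where $\rho$ is the probability that no round ends the algorithm. The choice of $T$ ensures $\rho\le\eps\gamma/8$, also when $\gamma=0$.

\begin{prop}\label{prop:privacy}
If $aL\le\eps/4$, then Algorithm \ref{alg} is $\eps$-DP.
\end{prop}

\begin{proof}
Consider two inputs that differ in point $i$. Their scores $U(x)$ differ by at most $aL/2\le\eps/8$. Take a minimizer of $F$ for one input and set $w_i=0$. This does not increase $\phi$, and it increases the penalty by at most $aL/2$. The new point has the same value for both inputs. So $F^*$ changes by at most $\eps/8$, and $\hF$ by at most $\eps/4$.

It follows that the numerator and the denominator of \eqref{eq:law} each change by a factor of at most $e^{\eps/4}$. Since $P(\bot)\ge\gamma$ and $\rho\le\eps\gamma/8$, the output law lies between $(1-\eps/8)P$ and $(1+\eps/8)P$. The privacy loss is at most $\eps/2+\log\frac{1+\eps/8}{1-\eps/8}\le\eps$.
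\end{proof}

\section{Decoupling and the effect of clipping}\label{sec:clip}

In Sections \ref{sec:clip}--\ref{sec:main} the data are Gaussian. We rescale so that $\lambda_1=1$ and $1\le\Lambda\le2$, and we use a basis in which $\Sigma$ is diagonal. The matrix with rows $y_i^\top$ is $Y=GS$, where $S=\Sigma^{1/2}$ and $G$ is an $n\times d$ standard Gaussian matrix. Put
\[
\sigma=\sqrt{\frac dn},\qquad b=\frac{an}\Lambda=\frac{Kd}{\alpha\Lambda},\qquad\hS=\frac1nY^\top Y,\qquad s(x)=x^\top\Sigma x .
\]
We also fix a precision parameter $\kappa$ and assume, for a large enough $C$, that
\begin{equation}\label{eq:standing}
\sigma\le\frac1{10},\qquad b\le\frac n4,\qquad0<\kappa\le8^{-4},\qquad\kappa^4d\ge C\log(2d),\qquad L\ge C\log\frac1\kappa .
\end{equation}
By Lemma \ref{lem:std}(c), with probability at least $1-2e^{-d/2}$,
\begin{equation}\label{eq:basic}
\|G\|\le3\sqrt n\qquad\text{and}\qquad\|\hS-\Sigma\|\le8\sigma .
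\end{equation}
On this event no point is replaced by zero, and $U(x)=\frac b2(x^\top\hS x-r(x))$, where
\[
r(x)=\frac1n\sum_i\left((y_i^\top x)^2-L\Lambda\right)_+ .
\]
For every $Y$, define the probability measures $d\pi\propto e^{bx^\top\hS x/2}d\mu$ and $d\nu\propto e^{-br/2}d\pi$, and the number $W=-\log\E_\pi e^{-br/2}\ge0$. On the event \eqref{eq:basic}, the output of the algorithm, conditioned on not being $\bot$, has law $\nu$.

A draw from $\pi$ depends on the data. As in the decoupling step of \cite{EN26,GKTY26}, we show that its correlation with each datapoint is nevertheless small. Here the reason is a leave-one-out identity.

\begin{lem}\label{lem:loo}
$\E W\le4be^{-L/4}$.
\end{lem}

\begin{proof}
Let $\pi_i$ be obtained from $\pi$ by deleting the term $\frac b{2n}(y_i^\top x)^2$ from the exponent. Then $\pi_i$ is independent of $y_i$. The deleted term is nonnegative and $b\le n/4$, so $d\pi/d\pi_i\le e^{(y_i^\top x)^2/8}$. For fixed $x$, the variable $y_i^\top x$ is Gaussian with variance at most one. Using $u_+\le4e^{u/4}$ and a standard normal $g$,
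\[
\E\,\E_\pi\left((y_i^\top x)^2-L\Lambda\right)_+\le4e^{-L/4}\,\E e^{3g^2/8}=8e^{-L/4}.
\]
Jensen's inequality gives $W\le\frac b2\E_\pi r$, and the lemma follows.
\end{proof}

When $L$ is a constant, a constant fraction of the points may be clipped. The next proposition shows that $\nu$ is still comparable to $\pi$ on the exponential scale.

\begin{prop}\label{prop:clip}
With probability at least $1-Ce^{-c\kappa^2d}$, every unit vector $x$ satisfies
\[
\frac{d\nu}{d\pi}(x)\le\exp\big(\kappa b\,(\sigma+1-s(x))\big).
\]
\end{prop}

\begin{proof}
\emph{Case 1: $\sigma\ge e^{-L/8}$.} Since $d\nu/d\pi\le e^W$, it suffices to show $W\le\kappa b\sigma$. By Lemma \ref{lem:loo}, $\E W\le4b\sigma e^{-L/8}\le\kappa b\sigma/8$. So the closed set
\[
A=\{G:\ \|G\|\le3\sqrt n,\ W\le\kappa b\sigma/2\}
\]
has probability at least $1/2$. If $\|G\|,\|G'\|\le3\sqrt n$, then Cauchy--Schwarz gives, for every unit $x$,
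\[
\sum_i\left|(GSx)_i^2-(G'Sx)_i^2\right|\le6\sqrt n\,\|G-G'\|_F .
\]
Clipping the squares can only reduce these differences. Now $W$ is the difference of the logarithms of the unclipped and clipped normalizing integrals. Hence $|W(G)-W(G')|\le6b\|G-G'\|_F/\sqrt n$. By Lemma \ref{lem:std}(a), $G$ is within Frobenius distance $\kappa\sqrt d/12$ of $A$ except with probability $e^{-\kappa^2d/288}$. Together with \eqref{eq:basic}, this gives $W\le\kappa b\sigma$.

\emph{Case 2: $\sigma<e^{-L/8}$.} We show that $r$ is uniformly close to its mean. Let $y\sim N(0,\Sigma)$ and $f_x=((y^\top x)^2-L\Lambda)_+$. From $u_+^k\le k!\,4^ke^{u/4}$ and $|f_x-f_{x'}|\le|y^\top(x-x')|\,|y^\top(x+x')|$ we obtain
\[
\E f_x^k\le\sqrt2\,k!\,4^ke^{-L/4},\qquad\E|f_x-f_{x'}|^k\le k!\,(4\|x-x'\|)^k .
\]
For each $j\ge j_0=\lceil L\rceil$, take a $2^{-j}$-net of the sphere with at most $e^{2jd}$ points. Apply Lemma \ref{lem:std}(e) with $u=3jd$ at every point $x$ of net $j$. For $j=j_0$ apply it to $f_x$. For $j>j_0$ apply it to $f_x-f_{x'}$, where $x'$ is a nearest point of net $j-1$. The total failure probability is at most $Ce^{-d}$. Summing along chains and using continuity,
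\[
\sup_x|r(x)-\E r(x)|\le CL\sigma(e^{-L/8}+\sigma)+C\sigma\sum_{j>j_0}j2^{-j}\le CLe^{-L/8}\sigma\le\kappa\sigma .
\]
Let $m=\E(g^2-L\Lambda)_+$ for a standard normal $g$. Since $\E r(x)=\E(s(x)g^2-L\Lambda)_+$,
\[
0\le m-\E r(x)\le(1-s(x))\,\E[g^2\mathbf 1\{g^2>L\}]\le\kappa(1-s(x)).
\]
Therefore $\max r-r(x)\le\kappa(2\sigma+1-s(x))$. The claim follows from $\frac{d\nu}{d\pi}(x)\le e^{b(\max r-r(x))/2}$.
\end{proof}

\section{The exponential mechanism without clipping}\label{sec:ideal}

We now analyze $\pi$, still under the assumptions \eqref{eq:standing}.

\begin{thm}\label{thm:ideal}
Suppose $b\ge4n\sigma$ and let $t=\kappa^{3/4}$. With probability at least $1-Cde^{-c\kappa^4d}$,
\[
\log\E_\pi\exp\left(\frac{bt}2\left(\frac1{1+\sigma}-s(x)\right)\right)\le C\kappa b\sigma .
\]
\end{thm}

The idea is that the statistical error and the sampling error are never large together. The spectrum of $\Sigma$ determines a number $h_*\in(0,\sigma]$, and the top eigenvector of $\hS$ captures variance about $1/(1+h_*)$ or more. Drawing from $\pi$ instead loses a further amount of at most about $(n/b)(\sigma^2-h_*^2)$. This loss vanishes when $h_*=\sigma$, which is where the first bound has no room to spare. For $b\ge4n\sigma$, it is covered by the slack $1/(1+h_*)-1/(1+\sigma)$ for every value of $h_*$.

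To make this precise, define for $z>1$
\[
h(z)=\frac1n\sum_j\frac{\lambda_j}{z-\lambda_j},\qquad\psi(z)=z(1+h(z))=z+\frac{\tr\Sigma}n+\frac1n\sum_j\frac{\lambda_j^2}{z-\lambda_j}.
\]
The derivative $\psi'$ increases from $-\infty$ to $1$. Let $z_*$ be its zero, and set
\[
h_*=h(z_*),\qquad\psi_*=\psi(z_*),\qquad s_*=\frac{z_*}{1+h_*}.
\]

\begin{lem}\label{lem:psi}
We have $1+n^{-1/2}\le z_*\le1+\sigma$ and $h_*\le\sigma$. For all $z>1$,
\[
\psi(z)-\psi_*\ge\frac{(z-z_*)^2}{\sigma+|z-z_*|}.
\]
\end{lem}

\begin{proof}
The equation $\psi'(z_*)=0$ says that the numbers $p_j=\lambda_j^2/(n(z_*-\lambda_j)^2)$ sum to one. The largest is $p_1$, so $1/d\le p_1\le1$, which gives the bounds on $z_*$. By Cauchy--Schwarz, $h_*=\sum_j\sqrt{p_j/n}\le\sigma$. A direct calculation and Jensen's inequality give
\[
\psi(z)-\psi_*=(z-z_*)^2\sum_j\frac{p_j}{z-\lambda_j}\ge\frac{(z-z_*)^2}{\sum_jp_j(z-\lambda_j)}.
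\]
Finally, $\sum_jp_j(z_*-\lambda_j)\le h_*\le\sigma$ because $\lambda_j\le1$.
\end{proof}

We work just above the predicted edge $\psi_*$ of the spectrum of $\hS$. Let
\[
\bar\lambda=\psi_*+2\kappa\sigma,\qquad N=\bar\lambda I-\hS,\qquad B=\Sigma-s_*I .
\]
The next lemma says that every direction with empirical variance near the edge has population variance near $s_*$.

\begin{lem}\label{lem:unif}
With probability at least $1-e^{-c\kappa^2d}$, we have $N\succeq\kappa\sigma I$ and $\pm B\preceq4\kappa^{-1/2}N$.
\end{lem}

\begin{proof}
Write $s=s(x)$ and $\kappa'=\kappa/9$. Let $A(x)=\sqrt s+\sqrt{h_*(z_*-s)}$ and
\[
\Xi=\max_{\|x\|=1}\left\{\frac{\|GSx\|}{\sqrt n}-A(x)-\kappa'(z_*-s)\right\}.
\]
For unit vectors $u\in\R^n$ and $x\in\R^d$, consider
\[
X_{u,x}=u^\top GSx+\|Sx\|g_0,\qquad X'_{u,x}=\|Sx\|\,u^\top g+\tilde g^\top Sx,
\]
where $g_0,g,\tilde g$ are independent standard Gaussians of dimensions $1,n,d$. The covariance of $X$ minus that of $X'$, at the indices $(u,x)$ and $(u',x')$, is
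\[
(1-u^\top u')\left(\|Sx\|\,\|Sx'\|-x^\top\Sigma x'\right).
\]
This is nonnegative and vanishes on the diagonal, so Lemma \ref{lem:std}(d) applies.

Put $V=\|(z_*I-\Sigma)^{-1/2}S\tilde g\|/\sqrt n$. Then $\E V^2=h_*$, and $\Var V\le1/(n(z_*-1))\le n^{-1/2}$ by Lemmas \ref{lem:std}(a) and \ref{lem:psi}. Also
\[
\frac{\tilde g^\top Sx}{\sqrt n}\le V\sqrt{z_*-s}\le\sqrt{h_*(z_*-s)}+\kappa'(z_*-s)+\frac{(V-\E V)^2}{4\kappa'} .
\]
Inserting the term with $g_0$ by Jensen's inequality, and then comparing $X$ with $X'$, we get
\[
\E\,\Xi\le\E\left(\frac{\|g\|}{\sqrt n}-1\right)_++\frac{\Var V}{4\kappa'}\le\frac1{\kappa'\sqrt n}\le\frac{\kappa'\sigma}2 .
\]
The last step uses $\kappa^4d\ge C$. As $\Xi$ is $n^{-1/2}$-Lipschitz in $G$, we have $\Xi\le\kappa'\sigma$ except with probability $e^{-c\kappa^2d}$. Assume this event.

Let $D=\sqrt{z_*-s}-\sqrt{h_*s}$. Then $A(x)^2+D^2=\psi_*\le1.21$ and $z_*-s\le2D^2+2\sigma$. Hence
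\[
x^\top\hS x\le\big(A(x)+\kappa'(z_*-s+\sigma)\big)^2\le A(x)^2+3\kappa'(2D^2+3\sigma)\le\psi_*+\kappa\sigma-D^2/2 .
\]
That is, $x^\top Nx\ge\kappa\sigma+D^2/2$, which gives the first claim. For the second,
\[
|s-s_*|\le|(z_*-s)-h_*s|\le D^2+2|D|\sqrt\sigma\le\frac{2D^2+\kappa\sigma}{\sqrt\kappa}\le\frac4{\sqrt\kappa}\,x^\top Nx .\qedhere
\]
\end{proof}

Next we show that the spectrum reaches the edge, and we compute the trace that governs the sampling error.

\begin{lem}\label{lem:trace}
With probability at least $1-Cde^{-c\kappa^4d}$, the conclusions of Lemma \ref{lem:unif} hold and
\[
\lambda_{\min}(N)\le4\kappa\sigma,\qquad\tr N^{-1}\le4n\sigma,\qquad\tr(BN^{-1})\ge-n(\sigma^2-h_*^2)-C\kappa d .
\]
\end{lem}

\begin{proof}
Fix $\lambda\in[1/2,2]$ and put $\zeta=\kappa\sigma/10$. Let $E_\lambda$ be the event $\|\hS\|\le\lambda-\kappa\sigma$. On this event define $R=(\lambda I-\hS)^{-1}$ and $\hh=\frac1n\tr(\hS R)$.

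\emph{Step 1: the diagonal of $R$.} Let $g_j$ be column $j$ of $G$, and let $Y_j$ be $Y$ without column $j$. Put $\hS_j=Y_j^\top Y_j/n$ and $Q_j=I+Y_j(\lambda I-\hS_j)^{-1}Y_j^\top/n$. On $E_\lambda$, the Schur complement formula gives
\[
1/R_{jj}=\lambda-\theta_j\lambda_j,\qquad\theta_j=g_j^\top Q_jg_j/n .
\]
The event $\|\hS_j\|\le\lambda-\kappa\sigma$ contains $E_\lambda$ and depends only on $Y_j$, which is independent of $g_j$. On it, $Q_j-I$ is positive semidefinite, with rank at most $d$ and norm at most $2/(\kappa\sigma)$. Thus $\|Q_j\|\le3/(\kappa\sigma)$ and $\|Q_j\|_F\le3\sqrt n/\kappa$. Conditionally on such a $Y_j$, Lemma \ref{lem:std}(b) with $u=c\kappa^4d$ gives $|\theta_j-\tr Q_j/n|\le\zeta/2$ except with probability $2e^{-u}$.

The eigenvalues of $\hS_j$ interlace those of $\hS$, so on $E_\lambda$ we have $|1+\hh-\tr Q_j/n|\le2/(n\kappa\sigma)\le\zeta/2$. Therefore, outside an event of probability $2de^{-c\kappa^4d}$, the event $E_\lambda$ implies
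\begin{equation}\label{eq:theta}
|\theta_j-1-\hh|\le\zeta\qquad\text{for all }j .
\end{equation}

\emph{Step 2: a self-consistent inequality.} Assume $E_\lambda$ and \eqref{eq:theta}, and let $z=\lambda/(1+\hh-\zeta)\le3$. Since $R_{jj}>0$, we have $z\ge\lambda/\theta_j>\lambda_j$ for all $j$. In particular $z>1$. From $\hS R=\lambda R-I$,
\begin{equation}\label{eq:self}
n\hh=\sum_j\theta_j\lambda_jR_{jj}=\sum_j\frac{\lambda_j}{\lambda/\theta_j-\lambda_j}\ge nh(z).
\end{equation}
Consequently
\begin{equation}\label{eq:psiz}
\psi(z)\le z(1+\hh)=\lambda+z\zeta\le\lambda+3\zeta .
\end{equation}

\emph{Step 3: two choices of $\lambda$.} For $\lambda=\psi_*-\kappa\sigma$, inequality \eqref{eq:psiz} contradicts the minimality of $\psi_*$. So, outside the exceptional event, $E_\lambda$ fails. This means $\lambda_{\min}(N)\le4\kappa\sigma$.

For $\lambda=\bar\lambda$, the event $E_\lambda$ holds by Lemma \ref{lem:unif}, and $R=N^{-1}$. Now \eqref{eq:psiz} gives $\psi(z)-\psi_*\le3\kappa\sigma$, so $|z-z_*|\le3\sqrt\kappa\,\sigma$ by Lemma \ref{lem:psi}. Comparing $1+\hh=\bar\lambda/z+\zeta$ with $1+h_*=\psi_*/z_*$, we find
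\[
|\hh-h_*|\le C\sqrt\kappa\,\sigma,\qquad\hh\le\bar\lambda-1+\zeta\le3\sigma .
\]
Hence $\tr R=n(\sigma^2+\hh)/\bar\lambda\le4n\sigma$.

Recall that $n\sigma^2=d$. By \eqref{eq:theta} and the first equality in \eqref{eq:self}, $\tr(\Sigma R)=n\hh/(1+\hh)+O(\kappa d)$. Also $s_*/\bar\lambda=(1+h_*)^{-2}+O(\kappa\sigma)$. Thus
\[
\tr(BR)=nJ(\hh)+O(\kappa d),\qquad J(u)=\frac u{1+u}-\frac{\sigma^2+u}{(1+h_*)^2}.
\]
We have $J'(h_*)=0$ and $|J''|\le2$ on $[0,\infty)$, so $nJ(\hh)=nJ(h_*)+O(\kappa d)$. Finally, $J(h_*)=-(\sigma^2-h_*^2)/(1+h_*)^2\ge-(\sigma^2-h_*^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ideal}]
Work on the event of Lemma \ref{lem:trace}, and let $X=N^{-1/2}BN^{-1/2}$. Then $\|X\|\le4/\sqrt\kappa$, so $\|tX\|\le1/2$. Since $s_*\ge1/(1+\sigma)$, we have $B\preceq\sigma I$. So $X$ is the difference of the positive semidefinite matrices $\sigma N^{-1}$ and $\sigma N^{-1}-X$. Its nuclear norm is therefore at most $2\sigma\tr N^{-1}-\tr X\le Cd$, which gives $\|X\|_F^2\le Cd/\sqrt\kappa$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
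\begin{align}
\phi\big(b(\hS-tB),b\bar\lambda\big)-\phi(b\hS,b\bar\lambda)&=-\frac12\log\det(I+tX)\nonumber\\
&\le-\frac t2\tr X+\frac{t^2}2\|X\|_F^2\le\frac{tn}2(\sigma^2-h_*^2)+C\kappa d .\label{eq:logdet}
\end{align}

The convex function $\phi(b\hS,\cdot)$ has derivative $\frac12(1-\tr N^{-1}/b)$ at $b\bar\lambda$. This lies in $[0,1/2]$ because $b\ge4n\sigma$. The domain of the function extends a distance $b\lambda_{\min}(N)\le4\kappa b\sigma$ to the left of $b\bar\lambda$. Hence
\begin{equation}\label{eq:nearmin}
\Phi(b\hS)\ge\phi(b\hS,b\bar\lambda)-2\kappa b\sigma .
\end{equation}
Combine \eqref{eq:logdet} and \eqref{eq:nearmin} with Lemma \ref{lem:env}. Since $\log(Cd)\le\kappa d\le\kappa b\sigma$, we obtain
\[
\log\E_\pi e^{bt(s_*-s(x))/2}=\log\frac{Z(b(\hS-tB))}{Z(b\hS)}\le\frac{bt}2\cdot\frac nb(\sigma^2-h_*^2)+C\kappa b\sigma .
\]
The theorem follows because
\[
\frac nb(\sigma^2-h_*^2)\le\frac{\sigma-h_*}2\le\frac1{1+h_*}-\frac1{1+\sigma}\le s_*-\frac1{1+\sigma}.\qedhere
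\]
\end{proof}

In the remaining range of $b$, the sample size is much larger than $n_0$ and a rough bound is enough.

\begin{lem}\label{lem:rough}
If $b<4n\sigma$, then $\E_\pi e^{b(1-s(x))/4}\le e^{Cd}$ on the event \eqref{eq:basic}.
\end{lem}

\begin{proof}
Let $H=b(\Sigma-I)$, so that $\lambda_{\max}(H)=0$. By \eqref{eq:basic}, the expectation is at most $e^{8b\sigma}Z(H/2)/Z(H)$, and $b\sigma<4d$. For every $\lambda>0$ we have $\phi(H/2,\lambda/2)\le\phi(H,\lambda)+\frac d2\log2$. Lemma \ref{lem:env} then gives $Z(H/2)/Z(H)\le Cd\,2^{d/2}$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\kappa=(\eta/C_1)^4$, where the absolute constant $C_1\ge8$ is chosen below. Take $C_0$ large in terms of $K$ and $C_1$. Then \eqref{eq:n} gives $aL\le\eps/4$, so Proposition \ref{prop:privacy} proves privacy in both parts. The hypotheses also give \eqref{eq:standing}: we have $b/n\le a\le1/4$ and $\sigma^2\le1/C_0$, and the conditions on $\kappa$ follow from those on $\eta$.

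\emph{Accuracy of $\nu$.} Assume \eqref{eq:basic}, the event of Proposition \ref{prop:clip} and, if $b\ge4n\sigma$, the event of Theorem \ref{thm:ideal}. Together these fail with probability at most $Cde^{-c\kappa^4d}\le\beta/4$. Let $\mathcal B=\{x:s(x)<1-\alpha\}$. We show that $\nu(\mathcal B)\le e^{-\kappa d}\le\beta/4$.

Suppose first that $b\ge4n\sigma$. Put $\sigma_0=\alpha/(1-\alpha)\le1/2$, so that $1-\alpha=1/(1+\sigma_0)$. The condition $n\ge(1+\eta)n_0$ gives $\sigma_0\ge\sigma\sqrt{1+\eta}\ge\sigma(1+\eta/3)$. Hence, on $\mathcal B$,
\[
u(x):=\frac1{1+\sigma}-s(x)\ge\frac{\sigma_0-\sigma}{(1+\sigma)(1+\sigma_0)}\ge\frac{\eta\sigma}5 .
\]
We have $1-s(x)\le u(x)+\sigma$ and $\kappa\le t/4$. Proposition \ref{prop:clip} and Theorem \ref{thm:ideal} therefore give
\[
\nu(\mathcal B)\le e^{2\kappa b\sigma}\,\E_\pi\big[e^{btu/4}\mathbf 1_{\mathcal B}\big]\le e^{2\kappa b\sigma-bt\eta\sigma/20}\,\E_\pi e^{btu/2}\le e^{\kappa b\sigma(C-C_1/20)},
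\]
where we used $t\eta=C_1\kappa$. Fix $C_1$ so that $C-C_1/20\le-1$. As $b\sigma\ge4d$, the claim follows.

Suppose now that $b<4n\sigma$. Then $b\sigma<4d$, while $\kappa\le1/8$ and $b\alpha\ge Kd/2$. Proposition \ref{prop:clip} and Lemma \ref{lem:rough} give
\[
\nu(\mathcal B)\le e^{\kappa b\sigma-b\alpha/8}\,\E_\pi e^{b(1-s(x))/4}\le e^{Cd-Kd/16}.
\]
We fix $K$ so that this is at most $e^{-d}$.

In both cases, the algorithm returns a vector in $\mathcal B$ with probability at most $\beta/2$, counting the failure of the assumed events. For $\gamma=0$ it never returns $\bot$. This proves (i).

\emph{The probability of $\bot$.} In part (ii), $b\le Kd/\alpha$ and Lemma \ref{lem:loo} give $\E W\le\beta/4$. So $W\le1$ except with probability $\beta/4$. On the event \eqref{eq:basic}, the choice $w=(1,\dots,1)$ has $H_w=b\hS$, and thus $\hF\le\Phi(b\hS)+1$. When both events hold, Lemma \ref{lem:env} yields
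\[
q=e^{-\hF-W}Z(b\hS)\ge\frac1{Cd}.
\]
By \eqref{eq:law}, the output is then $\bot$ with probability at most $\gamma/q+\rho\le Cd\gamma\le\beta/4$. The total failure probability is at most $\beta$. The running time was bounded in Section \ref{sec:alg}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By scaling, assume $\Lambda=2$. Draw $v\sim\mu$ and let $\Sigma=I+\theta vv^\top$ with $0<\theta\le1$, so that \eqref{eq:scale} holds. It suffices to bound the success probability $p$ averaged over $v$. With $\sigma_0=\alpha/(1-\alpha)$, a unit vector $x$ succeeds exactly when
\begin{equation}\label{eq:overlap}
(v^\top x)^2\ge(1-\alpha)(1-\sigma_0/\theta).
\end{equation}

(i) We may assume $\eta^3d\ge12$, since otherwise the bound is trivial. Take $\theta=(1+\eta/4)\sigma_0$. Then $n\theta^2\le(1-\eta/2)d$, and \eqref{eq:overlap} implies $(v^\top x)^2\ge\tau:=\eta/7$. Let $\E_0$ denote expectation when the data come from $N(0,I)$, and let $\ell_v$ be the likelihood ratio of the $n$ samples against this law. A Gaussian integral gives
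\[
\E_0[\ell_v\ell_{v'}]=\left(1-\theta^2(v^\top v')^2\right)^{-n/2}.
\]
Given the data and the output $x$, consider the measure $d\omega(v)=\ell_v\mathbf 1\{(v^\top x)^2\ge\tau\}\,d\mu(v)$. Let $m$ be its total mass, so that $p\le\E_0m$. We have
\[
\iint(v^\top v')^2\,d\omega(v)\,d\omega(v')=\left\|\int vv^\top d\omega(v)\right\|_F^2\ge\tau^2m^2 .
\]
Pairs with $(v^\top v')^2<\tau^2/2$ contribute at most $\tau^2m^2/2$. Therefore
\[
m^2\le\frac2{\tau^2}\iint\ell_v\ell_{v'}\mathbf 1\{(v^\top v')^2\ge\tau^2/2\}\,d\mu(v)\,d\mu(v').
\]
Under $\mu\otimes\mu$, the variable $u=v^\top v'$ has density at most $\sqrt d\,(1-u^2)^{(d-3)/2}$. Bernoulli's inequality gives $1-\theta^2u^2\ge(1-u^2)^{\theta^2}$. Since $(d-3-n\theta^2)/2\ge\eta d/8$,
\[
p^2\le\E_0m^2\le\frac{4\sqrt d}{\tau^2}\left(1-\frac{\tau^2}2\right)^{\eta d/8}\le Cd^2e^{-c\eta^3d}.
\]

(ii) Take $\theta=2\sigma_0$, so that \eqref{eq:overlap} implies $(v^\top x)^2\ge1/3$. Let $p_v(Y)$ be the probability that the output on input $Y$ satisfies the latter inequality. By Pinsker's inequality, $N(0,\Sigma)$ and $N(0,I)$ are within total variation distance $\theta/2\le2\alpha$. Couple the data $Y$, point by point, with a sample $Y'$ from $N(0,I)$ that is independent of $v$. The number $k$ of differing points is binomial with mean at most $2\alpha n$, so $\E e^{\eps k}\le e^{4\eps\alpha n}$. The standard bound on spherical caps gives $\E p_v(Y')\le2e^{-d/6}$. By group privacy, $p_v(Y)\le\sqrt{p_v(Y)}\le e^{\eps k/2}\sqrt{p_v(Y')}$. Cauchy--Schwarz now gives $p^2\le2e^{4\eps\alpha n-d/6}\le2e^{-d/12}$.
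\end{proof}

\end{document}
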